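# A Short Proof of the Regret Bound for Multi-Task Dynamic Pricing in Credit Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard, Ji and Xu proposed the Two-Stage Multi-Task (TSMT) policy for pricing $M$ related securities from censored feedback. They bounded its regret by the smallest of a multi-task rate, an individual-learning rate and a pooling rate, plus a term of order $Md$. We give a short proof of this theorem for the same policy. All three rates come from one deterministic inequality for the penalized estimator. The quotes that the dealer wins make the loss globally strongly convex, and Jensen's inequality removes the censoring from the score. The only non-elementary tool is the matrix Chernoff inequality, applied once. The proof also saves a factor $\log T$ in both terms that depend on the heterogeneity of the securities.

## 1. Introduction

A dealer in corporate bonds answers requests for quotes on thousands of securities, most of which trade rarely. In the model of Javanmard, Ji and Xu [7], the dealer sees the best competing quote only after beating it. The record of any one bond is therefore both short and censored.

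Related bonds respond to market conditions in similar ways, which makes it attractive to share data among them. The TSMT policy of [7] fits one model to all securities and then corrects it for each security by a penalized fit. The main theorem of [7] shows that this policy attains the guarantees of both pooling and individual learning, without being told how similar the securities are.

### 1.1. The question, the result and the contributions

The proof in [7] derives three error bounds for the second stage by three separate arguments, and then converts each into a bound in expectation. We ask:

> *Can the whole theorem be read off from a single estimate?*

It can, and the result is Theorem 3.4. Four observations shorten the argument.

**(1)** The optimality condition of the second stage bounds the error by a product of two minima. The three rates correspond to three ways of choosing one entry from each minimum.

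**(2)** A won quote contributes an exactly quadratic loss, and a round with sufficiently negative noise is always won. These rounds are i.i.d. and supply curvature on all of $\mathbb R^d$. Working with sums instead of averages also removes any need to show that arrival counts concentrate.

**(3)** The censored score is a conditional expectation of a Gaussian vector. Every moment of it that we need reduces to one scalar Gaussian integral.

**(4)** The revenue lost by mispricing is bounded by exchanging the true and estimated parameters. This handles the price cap without multipliers.

### 1.2. Related literature

**Dynamic pricing.** The model, the policy and the theorem are due to [7], which contains the only earlier proof we know. Reducing regret to the squared error of a likelihood estimator goes back at least to Broder and Rusmevichientong [2]. Javanmard and Nazerzadeh [8] combine this reduction with doubling episodes, and show that optimal prices are Lipschitz by inverting the first-order condition. We adapt that device to yields. The exchange argument is standard in perturbation analysis [1].

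**Multi-task learning.** Duan and Wang [4] showed that an unsquared Euclidean penalty achieves the better of the pooled and individual errors. The cusp of the penalty enforces pooling, and its bounded slope limits the bias. Lemma 4.4 rests on the same two facts and replaces [7, Lemma 5.3]. Kim [9] weakens the eigenvalue conditions of [4] by using a matrix-weighted penalty. Both papers study offline estimators whose center is fitted jointly with the task parameters.

**Censored regression.** The likelihood below is Tobin's [11], and its concavity is classical [10]. The representation of the score as a conditional expectation is Fisher's identity, familiar in econometrics through generalized residuals [6]; see also [5]. The scalar integral in Lemma 4.3 is the risk of soft thresholding at zero [3].

### 1.3. Organization and notation

Section 2 describes the model, and Section 3 gives the policy and the theorem. Section 4 states four lemmas and deduces the theorem. Appendix A proves the lemmas, and Appendix B records two standard facts.

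**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Proj}_r$ is the projection onto the centered ball of radius $r$. We write $u_+=\max\{u,0\}$ and $[M]=\{1,\dots,M\}$. The symbol $\lesssim$ hides numerical constants only.

## 2. The Problem Setup

**Contexts and competitors.** In round $t\in[T]$, where $T\ge2$, the dealer sees a security $Z_t\in[M]$ and a context $x_t\in\mathbb R^d$ with $\|x_t\|\le\bar x$. The pairs $(Z_t,x_t)$ are i.i.d. Put $\pi_j=\Pr[Z_t=j]$ and $\Sigma^j=\mathbb E[x_tx_t^\top\mid Z_t=j]$. Securities with $\pi_j=0$ are left out of all sums. The best competitor quotes the yield
$$y_t=b_t+\epsilon_t,\qquad b_t=\langle\theta_\star^{Z_t},x_t\rangle .$$
The noise is i.i.d. and independent of the arrivals and contexts, with known distribution function $F$ and density $f$.

**Yield and reward.** The price at yield $y>-1$ is a finite sum $V_t(y)=\sum_i c_i(1+y)^{-\tau_i}$, with positive payments $c_i$ at positive dates $\tau_i$. The function $V_t$ and the dealer's cost $\gamma_t\ge0$ are determined by $(t,Z_t,x_t)$.

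The dealer quotes a price $p_t\in(0,\bar p]$, whose yield is $r_t=V_t^{-1}(p_t)$. If $y_t\le r_t$, the round is *won*: the dealer earns $p_t-\gamma_t$ and observes $y_t$. Otherwise the round is *lost*, and the dealer learns only that $y_t>r_t$. When the competitor's mean yield is $b$, the expected reward of a price $p$ is
$$R_t(p,b)=(p-\gamma_t)\,F\big(V_t^{-1}(p)-b\big).$$
Let $p_t^\star(b)$ maximize this over $(0,\bar p]$. Nonpositive prices, which [7] also allows, are never optimal.

**Similarity.** The unknown parameters satisfy $\|\theta_\star^j\|\le W$ and $\|\theta_\star^j-\theta_\star\|\le\delta_{\max}$ for some common vector $\theta_\star$. The dealer knows $W$ but not $\delta_{\max}$.

**Regret.** A policy is evaluated by
$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[R_t\big(p_t^\star(b_t),b_t\big)-R_t(p_t,b_t)\Big].$$

## 3. The Two-Stage Multi-Task Pricing Policy

The log-likelihood of round $t$ is
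$$\ell_t(\theta)=\mathbf 1[y_t\le r_t]\log f\big(y_t-\langle\theta,x_t\rangle\big)+\mathbf 1[y_t>r_t]\log\big(1-F(r_t-\langle\theta,x_t\rangle)\big).$$

> **Algorithm 1 (TSMT [7]), with tuning constant $u_F$.** In round 1, quote $p_1^\star(0)$. For $n=1,2,4,\dots$, let $S_0=\{n,\dots,2n-1\}$, $S_j=\{t\in S_0:Z_t=j\}$ and $N_j=|S_j|$.
>
> *Stage I.* Let $\bar\theta$ minimize $-\frac1n\sum_{t\in S_0}\ell_t(\theta)$ over $\mathbb R^d$.
>
> *Stage II.* For each $j\in[M]$, let $\hat\theta^j$ minimize over $\mathbb R^d$
> $$-\frac1{N_j}\sum_{t\in S_j}\ell_t(\theta)+\sqrt{\frac{8u_F^2\bar x^2d\log(2d^2M)}{N_j}}\;\|\theta-\bar\theta\|,$$
> with $\hat\theta^j=\bar\theta$ if $N_j=0$.
>
> *Pricing.* In the episode $2n\le t<4n$, quote $p_t=p_t^\star\big(\langle\operatorname{Proj}_W\hat\theta^{Z_t},x_t\rangle\big)$.

If a minimizer does not exist or is not unique, any measurable choice may be used. The three assumptions below are those of [7]. Remark 3.5 explains two points that we have made explicit.

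**Assumption 3.1.** For some $0<\underline\lambda<\overline\lambda$ and every $j$, we have $\underline\lambda I\preceq\Sigma^j\preceq\overline\lambda I$.

**Assumption 3.2.** There is $\bar r>0$ such that, for every $t\in[T]$, we have $2V_t'-V_tV_t''/V_t'\le0$ at yields below $\bar r$, and the yields of $p_t$ and $p_t^\star(b_t)$ lie in $[0,\bar r]$.

**Assumption 3.3.** The noise is $\mathcal N(0,\sigma^2)$. For some $\delta\in(0,1)$ and every $t\in[T]$, we have $-V_t'(0)/V_t(0)<f(\delta)$.

To state the result with all its constants, put
$$q=F(-W\bar x),\qquad \kappa=\frac{\bar x^2}{q\underline\lambda}\ge1,\qquad s=\frac{\sigma}{\bar x},\qquad a=\sigma u_F\sqrt{8d\log(2d^2M)} .$$

**Theorem 3.4.** *Under Assumptions 3.1–3.3, Algorithm 1 with $u_F\ge1/(2\sigma)$ satisfies*
$$\mathsf{Regret}(T)\lesssim\frac{\bar p\,\overline\lambda}{\sigma^2}\Big(\min\{\mathrm{(I)},\mathrm{(II)},\mathrm{(III)}\}+\kappa W^2Md\Big),$$
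*where*
$$\begin{aligned}
\mathrm{(I)}&=\kappa^2as\,\big(\delta_{\max}\sqrt T+s\log T\big)\sum_{j=1}^M\sqrt{\pi_j},\\
\mathrm{(II)}&=\kappa^2a^2s^2M\log T,\\
\mathrm{(III)}&=\kappa^4\big(\delta_{\max}^2T+s^2\log T\big).
\end{aligned}$$

**Remark 3.5 (Two conventions).** First, Assumption 3.2 of [7] displays only the upper bound on the yields. The proof of [7, Lemma A.2] also takes them to be nonnegative, so we have included this. It is automatic when $\bar p\le V_t(0)$.

Second, the proof in [7] uses $u_F$ as an almost sure bound on the scalar score. A Gaussian score has no such bound, and we ask only that $u_F\ge1/(2\sigma)$. For Gaussian noise, formula (3.2) of [7] gives $u_F=(\bar y+W\bar x)/\sigma^2$, where $\bar y$ is an upper bound on the quoted yields. Our condition then reads $\bar y+W\bar x\ge\sigma/2$. This holds automatically when $\gamma_t=0$, which is the case worked out in [7]; see the end of Appendix A.1. For positive costs, it requires that the upper bound $\bar y$ be chosen large enough.

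### 3.1. Discussion I: comparison with the original statement

With the model constants suppressed, the bound of [7, Theorem 3.4] is
$$\begin{aligned}\min\Big\{&\Big(\delta_{\max}\sqrt{Td\log(Md)}+d\log(Md)\Big)\log T\sum_j\sqrt{\pi_j},\\ &Md\log(Md)\log T,\quad \big(\delta_{\max}^2T+d\log d\big)\log T\Big\}+Md,\end{aligned}$$
where logarithms are read as being at least one. Since $a^2$ is of order $d\log(Md)$, each of (I), (II) and (III) is bounded by the corresponding entry. Theorem 3.4 thus implies the original bound, and it removes a factor $\log T$ from both terms containing $\delta_{\max}$.

Because $d\underline\lambda\le\bar x^2$, the model constants can conceal a dependence on $d$ in either statement. Our four terms carry the factors $\overline\lambda/\underline\lambda^2$, $\overline\lambda/\underline\lambda^2$, $\overline\lambda/\underline\lambda^4$ and $\overline\lambda/\underline\lambda$, exactly as in the detailed version [7, Theorem A.1]. The noise constants differ. We use $q$, which depends only on $W\bar x/\sigma$, in place of the local curvature constant of [7], and $q$ also enters our additive term.

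### 3.2. Discussion II: comparison with the original proof

| Step | Proof in [7] | This proof |
|---|---|---|
| Stage II | Three deterministic arguments, each followed by an expectation bound | One inequality |
| Score | Hoeffding's inequality, a union bound over coordinates, tail integrals | Jensen's inequality and one scalar integral |
| Arrivals and design | Three families of events, multinomial tails, conditioning on counts | One matrix Chernoff bound and two binomial moments |
| Pricing | Multipliers, a second-order expansion in price, the implicit function theorem | An inverted first-order condition and an exchange argument |

The new route also needs no bound on the score, applies to minimizers anywhere in $\mathbb R^d$, and treats all costs $\gamma_t\ge0$ together.

## 4. Proof of the Main Theorem

Fix $n$ with $2n\le T$. We treat the pooled sample as task $0$, with $\pi_0=1$ and $N_0=n$. For $j=0,\dots,M$, put
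$$n_j=n\pi_j,\qquad \mu_j=\frac{n_j}{2\kappa},\qquad L_j(\theta)=-s^2\sum_{t\in S_j}\ell_t(\theta).$$
In this scaling, $\bar\theta$ minimizes $L_0=\sum_{j\ge1}L_j$, and $\hat\theta^j$ minimizes
$$L_j(\theta)+\Lambda_j\|\theta-\bar\theta\|,\qquad \Lambda_j=as\sqrt{N_j}.$$
Let $g_j=\nabla L_j(\theta_\star^j)$ for $j\ge1$, and let $g_0=\sum_{j\ge1}g_j$. Let $\mathcal H$ be the $\sigma$-algebra generated by the rounds before $n$ and by $(Z_t,x_t)_{t\in S_0}$.

The following four lemmas are proved in Appendix A.

**Lemma 4.1 (Pricing).** *If the yields of $p_t^\star(b)$ and $p_t^\star(b')$ lie in $[0,\bar r]$, then*
$$R_t\big(p_t^\star(b),b\big)-R_t\big(p_t^\star(b'),b\big)\le\bar p\,\sigma^{-2}(b-b')^2 .$$

**Lemma 4.2 (Curvature).** *For $j=0,\dots,M$, the gradient of $L_j$ is $N_j$-Lipschitz. On an event $\mathcal E_j$ of probability at least $1-de^{-n_j/(8\kappa)}$, the function $L_j$ is $\mu_j$-strongly convex on $\mathbb R^d$.*

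**Lemma 4.3 (Score).** *For $j=0,\dots,M$ and $c\ge0$,*
$$\mathbb E\Big[\big(\|g_j\|-cs\sqrt{N_j}\big)_+^2\,\Big|\,\mathcal H\Big]\le s^2N_j\,e^{-c^2/2}.$$

**Lemma 4.4 (Penalized estimation).** *Let $L$ be $\mu$-strongly convex with $N$-Lipschitz gradient, and let $\hat\theta$ minimize $L+\Lambda\|\cdot-\bar\theta\|$, where $\Lambda\ge0$. Let $\theta$ satisfy $\|\bar\theta-\theta\|\le\rho$, and put $\omega=(\|\nabla L(\theta)\|-\Lambda)_+$. Then*
$$\mu^2\|\hat\theta-\theta\|^2\le16\Big(\omega^2+\min\{\mu\Lambda\rho,\ \Lambda^2,\ N^2\rho^2\}\Big).$$

**Proof of Theorem 3.4.**

*Stage I.* On $\mathcal E_0$ the minimizer $\bar\theta$ exists, and Lemma 4.2 gives, for every $j\in[M]$,
$$\mu_0\|\bar\theta-\theta_\star^j\|\le\|\nabla L_0(\theta_\star^j)\|\le\|g_0\|+\sum_{i=1}^MN_i\|\theta_\star^j-\theta_\star^i\|\le\|g_0\|+2n\delta_{\max}.$$
Define $\rho=(\|g_0\|+2n\delta_{\max})/\mu_0$ and $\eta=\delta_{\max}+s/\sqrt n$. By Lemma 4.3 with $c=0$,
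$$\mathbb E[\rho^2\mid\mathcal H]\le16\kappa^2\eta^2. \tag{4.1}$$

*Stage II.* Fix $j\in[M]$, and let $\Delta_j=\|\operatorname{Proj}_W\hat\theta^j-\theta_\star^j\|$. Then $\Delta_j\le\min\{2W,\|\hat\theta^j-\theta_\star^j\|\}$. We claim that
$$n_j\,\mathbb E\Delta_j^2\lesssim\frac{\kappa^2s^2}{M}+\min\big\{\kappa^2as\eta\sqrt{n_j},\ \kappa^2a^2s^2,\ \kappa^4\eta^2n_j\big\}+W^2d\,n_je^{-n_j/(8\kappa)}. \tag{4.2}$$

If $n_j<1$, the last term suffices, because $\Delta_j\le2W$. Suppose $n_j\ge1$. The last term then covers the complement of $\mathcal E_0\cap\mathcal E_j$, which has probability at most $2de^{-n_j/(8\kappa)}$. On $\mathcal E_0\cap\mathcal E_j$, Lemma 4.4 gives
$$\mu_j^2\Delta_j^2\lesssim\omega_j^2+\min\{\mu_j\Lambda_j\rho,\ \Lambda_j^2,\ N_j^2\rho^2\},\qquad \omega_j=(\|g_j\|-\Lambda_j)_+. \tag{4.3}$$
The count $N_j$ is $\mathcal H$-measurable and binomial, so $\mathbb EN_j=n_j$ and $\mathbb EN_j^2\le2n_j^2$. The condition on $u_F$ gives $a^2\ge2\log(2M)$. Lemma 4.3 with $c=a$, together with (4.1), therefore yields
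$$\mathbb E\omega_j^2\le\frac{s^2n_j}{M},\qquad \mathbb E[\Lambda_j\rho]\le4\kappa as\eta\sqrt{n_j},\qquad \mathbb E\Lambda_j^2=a^2s^2n_j,\qquad \mathbb E[N_j^2\rho^2]\le32\kappa^2\eta^2n_j^2 .$$
Take expectations in (4.3), use $\mathbb E\min\le\min\mathbb E$, and multiply by $n_j/\mu_j^2=4\kappa^2/n_j$. This proves (4.2).

*Summation.* For $2n\le t<4n$, the pair $(Z_t,x_t)$ is independent of the estimates. By Lemma 4.1 and Assumption 3.1, round $t$ has expected regret at most $\bar p\,\overline\lambda\sigma^{-2}\sum_{j=1}^M\pi_j\mathbb E\Delta_j^2$. Round 1 costs at most $\bar p\,\overline\lambda\sigma^{-2}W^2$. Hence
$$\mathsf{Regret}(T)\le\frac{\bar p\,\overline\lambda}{\sigma^2}\Big(W^2+2\sum_n\sum_{j=1}^Mn_j\,\mathbb E\Delta_j^2\Big),$$
where $n$ runs over the powers of two in $[1,T/2]$.

Summed over $j$, the first two terms of (4.2) are at most a constant times
$$\min\Big\{\kappa^2as\big(\delta_{\max}\sqrt n+s\big)\sum_{j=1}^M\sqrt{\pi_j},\quad \kappa^2a^2s^2M,\quad \kappa^4\big(\delta_{\max}^2n+s^2\big)\Big\}.$$
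Here each entry absorbs $\kappa^2s^2$, because $a$, $\kappa$ and $\sum_j\sqrt{\pi_j}$ are all at least one. Since $\sum_n1\lesssim\log T$, $\sum_n\sqrt n\lesssim\sqrt T$ and $\sum_nn\le T$, summing over $n$ gives a constant times $\min\{\mathrm{(I)},\mathrm{(II)},\mathrm{(III)}\}$.

Finally, for each $j$ the intervals $(n_j/2,n_j]$ are disjoint as $n$ varies. Therefore
$$\sum_nn_je^{-n_j/(8\kappa)}\le2\int_0^\infty e^{-u/(8\kappa)}\,du=16\kappa ,$$
and the last term of (4.2) sums to at most $16\kappa W^2Md$. ∎

## 5. Concluding Remarks

The adaptivity of TSMT comes from one deterministic fact, Lemma 4.4, which does not depend on how the center $\bar\theta$ was obtained. The market enters only through the curvature of the loss, the size of the score and the quadratic cost of mispricing. In particular, the same proof applies to any first-stage estimator whose error on $\mathcal E_0$ is bounded by a variable $\rho$ satisfying (4.1).

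## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[2] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60:965–980, 2012.

[3] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[4] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51:2015–2039, 2023.

[5] R. A. Fisher. Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society*, 22:700–725, 1925.

[6] C. Gourieroux, A. Monfort, E. Renault and A. Trognon. Generalised residuals. *Journal of Econometrics*, 34:5–32, 1987.

[7] A. Javanmard, J. Ji and R. Xu. Multi-task dynamic pricing in credit market with contextual information. arXiv:2410.14839.

[8] A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. *Journal of Machine Learning Research*, 20, 2019.

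[9] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness and safety. arXiv:2605.17126, 2026.

[10] R. J. Olsen. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 46:1211–1215, 1978.

[11] J. Tobin. Estimation of relationships for limited dependent variables. *Econometrica*, 26:24–36, 1958.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

## Appendix A. Omitted Proofs

Throughout, $h=f/F$ and $m(z)=h(z)+z/\sigma^2$. Their elementary properties are collected in Lemma B.1.

### A.1. The pricing argument

**Proof of Lemma 4.1.** Drop the index $t$. If $\gamma\ge\bar p$, then $R(\cdot,b)$ is strictly increasing for every $b$, so both prices equal $\bar p$. Suppose $\gamma<\bar p$. The two yields $r$ and $r'$ maximize $U(\cdot,b)$ and $U(\cdot,b')$ on $[V^{-1}(\bar p),\infty)$, where
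$$U(y,b)=(V(y)-\gamma)F(y-b).$$
Both maxima are positive. Hence $\gamma<V\le\bar p$ on the interval between $r$ and $r'$, and we work on that interval.

Put $D_0=-V'/V$ and $D=-V'/(V-\gamma)\ge D_0$. As a sum of log-convex functions, $V$ is log-convex, so $D_0$ is nonincreasing. Assumption 3.3 thus gives $D_0\le f(0)$. Assumption 3.2 says that $V''\le2V'^2/V$, and so
$$-D'=\frac{V''}{V-\gamma}-D^2\le D\,(2D_0-D).$$
Let $z(y)=h^{-1}(D(y))$. Since $h'=-hm$,
$$z'=\frac{-D'}{D\,m(z)}\le\frac{2D_0-D}{m(z)}\le\frac12 .$$
To check the last inequality, consider two cases. If $z\le0$, then $D=h(z)\ge2f(0)\ge2D_0$. If $z>0$, then $m(z)\ge2f(0)$, while $2D_0-D\le D_0\le f(0)$.

We next show that $|r-r'|\le2|b-b'|$. By symmetry, we may assume $r<r'$. The derivative $\partial_y\log U(y,b)=h(y-b)-D(y)$ is nonpositive at $(r,b)$. It vanishes at $(r',b')$, because $r'$ is interior. Thus $r-b\ge z(r)$ and $r'-b'=z(r')$. Subtracting gives
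$$(r'-r)-(b'-b)\le z(r')-z(r)\le\tfrac12(r'-r),$$
as required.

Finally, $|V'|=D_0V\le f(0)\bar p$, so
$$|\partial_y\partial_bU|\le\bar p\big(f(0)^2+\sup|f'|\big)=\frac{\bar p}{\sigma^2}\Big(\frac1{2\pi}+\frac1{\sqrt{2\pi e}}\Big)\le\frac{\bar p}{2\sigma^2}.$$
Since $r'$ is optimal for $b'$,
$$\begin{aligned}U(r,b)-U(r',b)&\le\big[U(r,b)-U(r',b)\big]-\big[U(r,b')-U(r',b')\big]\\&\le\frac{\bar p}{2\sigma^2}\,|r-r'|\,|b-b'|\le\frac{\bar p}{\sigma^2}(b-b')^2.\qquad∎\end{aligned}$$

To verify the claim in Remark 3.5, let $\gamma=0$ and let $r$ be a quoted yield, optimal for some $b$ with $|b|\le W\bar x$. Then $h(r-b)\le D_0(r)\le f(0)<0.5/\sigma<h(\sigma/2)$. Hence $\bar y+W\bar x\ge r-b>\sigma/2$.

### A.2. The statistical arguments

**Proof of Lemma 4.2.** On a won round, $\ell_t$ is quadratic. On a lost round, $\ell_t(\theta)=\log F(\langle\theta,x_t\rangle-r_t)$. Therefore
$$\nabla^2L_j(\theta)=\bar x^{-2}\sum_{t\in S_j}w_t\,x_tx_t^\top,$$
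where $w_t=1$ on won rounds and $w_t=-\sigma^2h'(\langle\theta,x_t\rangle-r_t)\in(0,1)$ on lost rounds. In particular, $0\preceq\nabla^2L_j\preceq N_jI$.

If $\epsilon_t\le-W\bar x$, then $y_t\le0\le r_t$ and the round is won. So, for every $\theta$,
$$\nabla^2L_j(\theta)\succeq\sum_{t\in S_0}X_t,\qquad X_t=\mathbf 1[t\in S_j,\ \epsilon_t\le-W\bar x]\ \frac{x_tx_t^\top}{\bar x^2}.$$
The matrices $X_t$ are i.i.d., with $0\preceq X_t\preceq I$ and $\sum_t\mathbb EX_t\succeq(n_j/\kappa)I$. Lemma B.2 completes the proof. ∎

**Proof of Lemma 4.3.** Condition on $\mathcal H$ throughout, and assume $N_j\ge1$, since otherwise $g_j=0$. For $t\in S_0$, the quantities $x_t$, $b_t$ and $r_t$ are now fixed, and the $\epsilon_t$ remain independent $\mathcal N(0,\sigma^2)$ variables.

Differentiation gives $\sigma^2\nabla\ell_t(\theta_\star^{Z_t})=\hat\epsilon_tx_t$. On a won round $\hat\epsilon_t=\epsilon_t$, and on a lost round
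$$\hat\epsilon_t=\sigma^2h(b_t-r_t)=\mathbb E[\epsilon_t\mid\epsilon_t>r_t-b_t].$$
Thus, if $\mathcal O$ denotes the feedback observed during $S_0$,
$$g_j=\mathbb E[G\mid\mathcal O],\qquad G=-\bar x^{-2}\sum_{t\in S_j}\epsilon_tx_t .$$

The vector $G$ is centered Gaussian, and its covariance has trace at most $v=s^2N_j$. Hence $\|G\|^2/v$ has the law of $\sum_i\nu_i\zeta_i^2$, where the $\zeta_i$ are standard normal, $\nu_i\ge0$ and $\sum_i\nu_i\le1$. The function $g\mapsto(\|g\|-c\sqrt v)_+^2$ is convex. So is $\psi(u)=(\sqrt u-c)_+^2$, whose derivative is $(1-c/\sqrt u)_+$, and $\psi(0)=0$. Applying Jensen's inequality to each gives
$$\mathbb E\big(\|g_j\|-c\sqrt v\big)_+^2\le\mathbb E\big(\|G\|-c\sqrt v\big)_+^2=v\,\mathbb E\,\psi\Big(\sum_i\nu_i\zeta_i^2\Big)\le v\,\mathbb E(|\zeta_1|-c)_+^2 .$$
With $\varphi$ the standard normal density, the last expectation equals $2\int_0^\infty u^2\varphi(u+c)\,du$. This is at most $e^{-c^2/2}$, because $\varphi(u+c)\le e^{-c^2/2}\varphi(u)$ for $u\ge0$. ∎

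**Proof of Lemma 4.4.** Put $\Delta=\|\hat\theta-\theta\|$ and
$$u=\nabla L(\hat\theta)-\operatorname{Proj}_\Lambda\nabla L(\theta).$$
This vector is at distance $\omega$ from $\nabla L(\hat\theta)-\nabla L(\theta)$. The optimality of $\hat\theta$ gives $\|\nabla L(\hat\theta)\|\le\Lambda$ and $\langle\nabla L(\hat\theta),\hat\theta-\bar\theta\rangle=-\Lambda\|\hat\theta-\bar\theta\|$. Consequently,
$$\|u\|\le\min\{2\Lambda,\ N\Delta+\omega\},\qquad\langle u,\hat\theta-\bar\theta\rangle\le0 .$$
The second inequality implies $\langle u,\hat\theta-\theta\rangle\le\langle u,\bar\theta-\theta\rangle$, and hence $\langle u,\hat\theta-\theta\rangle\le\|u\|\min\{\Delta,\rho\}$. By strong convexity,
$$\mu\Delta^2\le\omega\Delta+\langle u,\hat\theta-\theta\rangle\le2\omega\Delta+\min\{2\Lambda,N\Delta\}\cdot\min\{\Delta,\rho\}.$$

If $\mu\Delta\le4\omega$, we are done. Otherwise $\mu\Delta^2\le2\min\{2\Lambda,N\Delta\}\min\{\Delta,\rho\}$. Choosing the pairs of entries $(2\Lambda,\rho)$, $(2\Lambda,\Delta)$ and $(N\Delta,\rho)$ gives, respectively,
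$$\mu^2\Delta^2\le4\mu\Lambda\rho,\qquad\mu\Delta\le4\Lambda,\qquad\mu\Delta\le2N\rho.\qquad∎$$

## Appendix B. Standard Results and Facts

**Lemma B.1 (Truncated Gaussians).** *Let $\epsilon\sim\mathcal N(0,\sigma^2)$. The function $h$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, with $h'=-hm\in(-\sigma^{-2},0)$. The function $m$ is positive and increasing, and $m(0)=h(0)=2f(0)$. Moreover, $\mathbb E[\epsilon\mid\epsilon>z]=\sigma^2h(-z)$.*

**Proof.** The identity $f'(z)=-zf(z)/\sigma^2$ gives $h'=-hm$ and $\mathbb E[\epsilon\mid\epsilon\le z]=-\sigma^2h(z)$. The last claim follows by symmetry. Integration by parts also gives $\mathbb E[\epsilon^2\mid\epsilon\le z]=\sigma^2(1-zh(z))$. Therefore
$$\sigma^2m(z)=\mathbb E[z-\epsilon\mid\epsilon\le z]>0,\qquad\sigma^4m'(z)=\operatorname{Var}(\epsilon\mid\epsilon\le z)>0 .$$
These two inequalities give the bounds on $h'$. Finally, $h$ is onto because $h(z)>-z/\sigma^2$ and $h(z)\to0$ as $z\to\infty$. ∎

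**Lemma B.2 (Matrix Chernoff; [12, Theorem 1.1] with deviation $1/2$).** *Let $X_t$ be finitely many independent random symmetric $d\times d$ matrices with $0\preceq X_t\preceq I$ and $\sum_t\mathbb EX_t\succeq\nu I$, where $\nu>0$. Then*
$$\Pr\Big[\lambda_{\min}\Big(\sum_tX_t\Big)\le\frac\nu2\Big]\le d\,(2/e)^{\nu/2}\le d\,e^{-\nu/8}.$$
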